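# Minimax Single Parameter Inference in Non-sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test an arbitrary value of one coefficient in a Gaussian-design logistic regression whose other coefficients may all be nonzero. A relation between two Hermite moments gives a test with asymptotically exact size and root-$n$ power against dense alternatives, at every fixed null value. For $p\ge n^{1+\eta}$ we determine the minimax separation rate as a function of the null value. In the worst case, a dense nuisance parameter adds $\min(p^{1/4}n^{-1/2},n^{-1/6})$ to the rate of the linear model.

## 1 Introduction

Logistic regression is often used to assess one exposure after adjusting for many weak effects, such as those of genetic markers. The dimension $p$ is then much larger than the sample size $n$, and the regression vector need not be sparse.

For sparse regression vectors, inference on one coefficient is well understood (van de Geer et al., 2014; Ma et al., 2021; Cai et al., 2023). In linear models, sparsity can instead be placed on the vector $\pi$ that regresses the covariate of interest on the others. Zhu and Bradic (2018) built a moment test on this idea. Bradic et al. (2022) found the minimax rate $n^{-1/2}+s\log p/n$, where $s$ bounds the number of nonzero entries of $\pi$.

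Less is known for dense logistic models. A zero coefficient means conditional independence. Candès et al. (2018) test this with a known covariate law, and Shah and Bühlmann (2023) test it when $s=o(\sqrt n/\log p)$. A nonzero value is harder, because linear moments see the coefficient only through a factor that depends on the total signal strength. Eftekhari et al. (2021) infer the rescaled coefficient under sparsity. Chen et al. (2024) remove the factor when $p\asymp n$, provided the covariance is known or $p$ is smaller than $n$. Kong and Valiant (2018) estimate the signal strength with unknown covariance, but their error bound does not vanish when $p\ge n^{1+\eta}$.

Shi and Zhang (2022) considered an arbitrary null value with $p/n\to\infty$. Their Theorem 1 states exact asymptotic size when $s=o(\sqrt{n/\log^3p})$. Their Theorem 2 states power at separation $\sqrt{\log p/n}$, against sparse alternatives only. The working response in their equation (2.5) contains a Taylor remainder that depends on the unknown regression vector, so their statistic, as defined, is not a function of the data.

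This paper strengthens these results in three ways.

1. We give a computable test with exact asymptotic size at every fixed null value $\beta_0$. It requires $s=o(\sqrt n/\log p)$ and restricts neither the sparsity nor the norm of the nuisance parameter.
2. At each such value, the test has power at separation $n^{-1/2}$ against dense alternatives of bounded signal strength.
3. For bounded signal strength, $p\ge n^{1+\eta}$, $s\le p^{1/2-\eta}$ and $s\log p=o(n)$, the minimax separation rate is
$$
\rho_n(\beta_0)=\frac1{\sqrt n}+\frac{s\log p}{n}+\min\Big\{|\beta_0|,\ \frac{|\beta_0|\,p^{3/8}}{\sqrt n},\ \frac1{\sqrt n\,\beta_0^2}\Big\}. \tag{1.1}
$$

The size result at $\beta_0=0$ is essentially that of Shah and Bühlmann. To our knowledge, the results for nonzero values and the rate (1.1) are new.

Several ingredients have precedents. The shape of the logistic link is known to identify a hidden Gaussian variance in measurement error models (Küchenhoff, 1995; Shklyar, 2015). Yang and Wu (2026) use the third Hermite coefficient to find the minimax risk in such a model. Hiding signal strength by matching spectral moments of an unknown covariance is due to Verzelen and Gassiat (2018) and Kong and Valiant (2018), for linear models. Our lower bound combines that idea with a conjugate prior and an information inequality for dependent binary responses.

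Section 2 constructs the procedures, and Section 3 states their properties. Section 4 gives examples and Section 5 concludes. The supplement contains all proofs.

## 2 Single parameter significance test

### 2.1 Notations

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For probability laws, $\|P-Q\|_1$ is the $L^1$ distance. The variable $N$ is standard normal and independent of everything else, with distribution function $\Phi$. We put $\nu=E|N|$, so that $\nu^2<3/4$. The letter $C$ denotes positive constants that do not depend on $n,p,s$ or the parameter.

### 2.2 Model and hypothesis

We observe $n$ independent copies of $(X,y)$, where
$$
X=(z,W^T)^T\sim N(0,\Sigma),\qquad P(y=1\mid X)=f(\beta^TX),\qquad f(x)=\frac{e^x}{1+e^x}. \tag{2.1}
$$
Both $\Sigma$ and $\beta=(\beta_*,\theta_*^T)^T\in\mathbb R^p$ are unknown. The problem is to test
$$
H_0:\beta_*=\beta_0\quad\text{versus}\quad H_1:\beta_*\ne\beta_0 . \tag{2.2}
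$$

Write $z=W^T\pi+u$, where $u\sim N(0,\sigma^2)$ is independent of $W$. Shi and Zhang postulate this Gaussian regression for reweighted covariates. We use the original covariates, for which it follows from (2.1). The two versions agree when the weights are constant.

Let $k=\beta^T\Sigma\beta$ be the signal strength. Fix $M>1$ and $\bar k\in(0,\infty]$. For $1\le s<p$, define
$$
\Theta(s,\bar k)=\{(\beta,\Sigma):M^{-1}I\preceq\Sigma\preceq MI,\ \|\pi\|_0\le s,\ k\le\bar k\}.
$$
Taking $\bar k=\infty$ leaves $\beta$ unrestricted.

Put $Y=2y-1$ and $\mu=E(YX)$. For $v\ne0$, let $\xi_v=v^TX/(v^T\Sigma v)^{1/2}$ and
$$
m_1(v)=E(Y\xi_v),\qquad m_3(v)=E\{Y(\xi_v^3-3\xi_v)\}.
$$
Define two known functions by
$$
c(k)=2Ef'(\sqrt k\,N),\qquad R(c(k))=-2c'(k)/c(k)^3 .
$$
By Lemma 1 below, $c$ decreases from $c(0)=1/2$ to $c(\infty)=0$, and $R$ is continuously differentiable on $[0,1/2]$. We extend $R$ to $\mathbb R$ by its tangent lines at the endpoints. The same lemma gives
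$$
d:=E(Yu)/\sigma^2=\beta_*c(k),\qquad m_3(v)+R(c(k))\,m_1(v)^3=0 . \tag{2.3}
$$

Set $\underline c=c(\bar k)$. Eliminating $k$ turns $H_0$ into the moment conditions
$$
d\in\beta_0[\underline c,1/2],\qquad m_3(v)+R(d/\beta_0)\,m_1(v)^3=0\quad(\beta_0\neq0). \tag{2.4}
$$
The second condition holds in every direction $v$, including an estimated one. Only the estimator of $d$ therefore needs a bias correction.

### 2.3 Estimation of the moments

Split the sample into parts $\mathcal D_1,\mathcal D_2$ of size $m=\lfloor n/2\rfloor$. Let $\lambda=C_\lambda\sqrt{\log p/m}$, where $C_\lambda$ is a sufficiently large constant depending on $M$. From $\mathcal D_1$ compute
$$
\hat\pi\in\arg\min_a\Big\{\frac1{2m}\sum_{\mathcal D_1}(z_i-W_i^Ta)^2+\lambda\|a\|_1\Big\},\qquad
\hat\mu=(\hat\mu_z,\hat\mu_W^T)^T=\frac1m\sum_{\mathcal D_1}Y_iX_i .
$$

Let $\mathbb P_m$ denote the average over $\mathcal D_2$, and let $\mathbf W$ be the matrix with rows $W_i^T$, $i\in\mathcal D_2$. Let $\hat g\in\mathbb R^m$ minimize
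$$
J_{\mathbf W}(g)=\frac{\|g\|_2^2}{m}+\frac1\lambda\Big\|\frac{\mathbf W^Tg}{m}-\hat\mu_W\Big\|_\infty
\quad\text{subject to}\quad\|g\|_2^2\le\frac{3m}4,\ \ \|g\|_\infty\le\log n . \tag{2.5}
$$
This convex program is a form of approximate balancing (Athey et al., 2018). It takes the place of the Dantzig-type constraint of Zhu and Bradic (2018). With $\hat u_i=z_i-W_i^T\hat\pi$ and $\hat\sigma^2=\mathbb P_m\hat u^2$, set
$$
\hat d=\hat\sigma^{-2}\,\mathbb P_m\{\hat u(Y-\hat g)\}.
$$

For a direction $v$, let $\hat\xi_v=v^TX/\{\mathbb P_m(v^TX)^2\}^{1/2}$ and
$$
\hat m_1(v)=\mathbb P_m(Y\hat\xi_v),\qquad\hat m_3(v)=\mathbb P_m\{Y(\hat\xi_v^3-3\hat\xi_v)\}.
$$
Population and sample moments are set to zero at $v=0$.

### 2.4 Test statistic

Let $v_*=(1,-\pi^T)^T$ and $v_1=(1,-\hat\pi^T)^T$. We write $\xi,m_j$ for $\xi_{v_*},m_j(v_*)$, and $\hat\xi,\hat m_j$ for $\hat\xi_{v_1},\hat m_j(v_1)$. Thus $\xi=u/\sigma$ and $m_1=\sigma d$. The conditions (2.4) give the statistics
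$$
D_n=\sqrt m\,\operatorname{dist}\big(\hat d,\ \beta_0[\underline c,1/2]\big),\qquad
T_n=\sqrt m\,\{\hat m_3+R(\hat d/\beta_0)\,\hat m_1^3\}.
$$
To standardize them, define
$$
\begin{aligned}
\phi_0&=\xi(Y-\hat g)/\sigma-d\xi^2,\\
\phi_1&=Y\xi-m_1(\xi^2+1)/2,\\
\phi_3&=Y(\xi^3-3\xi)-m_3-(3m_1+3m_3/2)(\xi^2-1),\\
\psi&=\phi_3+3R(d/\beta_0)m_1^2\phi_1+R'(d/\beta_0)m_1^3\phi_0/\beta_0 .
\end{aligned} \tag{2.6}
$$
Replace $(\xi,\sigma,d,m_1,m_3)$ by their estimates to obtain $\hat\phi_0$ and $\hat\psi$. Put $\hat Q_0=\mathbb P_m\hat\phi_0^2$, $\hat Q=\mathbb P_m\hat\psi^2$ and $q_\alpha=\Phi^{-1}(1-\alpha/2)$. The rejection event is
$$
\mathcal R_n(\beta_0)=
\begin{cases}
\{D_n>q_\alpha\hat Q_0^{1/2}\},&|\beta_0|<n^{-1/6},\\
\{|T_n|>q_\alpha\hat Q^{1/2}\}\cup\{D_n>\log n\},&|\beta_0|\ge n^{-1/6}.
\end{cases} \tag{2.7}
$$

### 2.5 Point estimator

Suppose $\bar k<\infty$. When $\beta_*$ is small, other directions can be more informative about $c(k)$ than $v_1$. Let $v_2$ have entries $\hat\mu_j\mathrm I(|\hat\mu_j|>2\lambda)$, a thresholding also used by Bradic et al. (2022), and let $v_3=\hat\mu$. Choose $\hat v\in\{v_1,v_2,v_3\}$ to maximize $|\hat m_1(v)|$, and call the maximum $\hat t$. Put
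$$
t_n=p^{-1/8}\vee n^{-1/6},\qquad r_n=n^{-1/2}+s\log p/n .
$$

If $\hat t\ge t_n$, let $\hat c$ minimize $|\hat m_3(\hat v)+R(x)\hat m_1(\hat v)^3|$ over $x\in[\underline c,1/2]$. Otherwise let $\hat c=1/2$. The estimator is
$$
\hat\beta_*=\hat d/\hat c . \tag{2.8}
$$
In this notation, (1.1) reads $\rho_n(b)=r_n+|b|\,n^{-1/2}(|b|\vee t_n)^{-3}$.

## 3 Theoretical results

Throughout, $n,p\to\infty$ and $\alpha\in(0,1)$ is fixed.

### 3.1 Size property

**Assumption 3.1.** The parameter lies in $\Theta(s,\bar k)$, where $\bar k\in(0,\infty]$ and $s=o(\sqrt n/\log p)$.

This allows a sparsity larger by a factor $\sqrt{\log p}$ than that of Shi and Zhang.

**Theorem 1.** *Under Assumption 3.1,*
$$
\limsup_{n\to\infty}\ \sup_{\beta_0\in\mathbb R}\ \sup_{\Theta(s,\bar k):\,\beta_*=\beta_0}P\{\mathcal R_n(\beta_0)\}\le\alpha .
$$
*Moreover, $P\{\mathcal R_n(\beta_0)\}\to\alpha$ uniformly over the null parameters with $\beta_0=0$ or $|\beta_0|\ge n^{-1/6}$.*

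With $\bar k=\infty$, the size at each fixed $\beta_0$ therefore tends to $\alpha$ uniformly over all $\theta_*\in\mathbb R^{p-1}$. Inverting the test gives the following.

**Corollary 1.** *Under Assumption 3.1, the set of values $\beta_0$ not rejected by (2.7) has asymptotic coverage at least $1-\alpha$, uniformly over $\Theta(s,\bar k)$. Its coverage tends to $1-\alpha$ when $\beta_*=0$ or $|\beta_*|\ge n^{-1/6}$.*

### 3.2 Power property

**Assumption 3.2.** Assumption 3.1 holds and $k=O(1)$. If $\bar k=\infty$, then also $|\beta_*|\ge|\beta_0|/2$.

**Theorem 2.** *Along any sequence of parameters and null values satisfying Assumption 3.2, $P\{\mathcal R_n(\beta_0)\}\to1$ whenever*
$$
\frac{|\beta_*-\beta_0|}{n^{-1/2}+\min\{|\beta_0|,\ n^{-1/2}\beta_0^{-2}\}}\to\infty .
$$

No sparsity of $\theta_*$ is needed. For fixed $\beta_0$, the condition is $\sqrt n|\beta_*-\beta_0|\to\infty$.

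The last part of Assumption 3.2 cannot simply be deleted. Section S3.3 shows that when $p/n^2\to\infty$, a test with level $\alpha$ for all $\theta_*$ has power at most $\alpha+o(1)$ at $\beta=0$. Hence no test combines size control for unrestricted $\theta_*$ with power against all separated sparse alternatives.

### 3.3 Minimax property

**Assumption 3.3.** The parameter lies in $\Theta(s,\bar k)$, where $\bar k<\infty$, $p\ge n$ and $s\log p=o(n)$.

**Theorem 3.** *Let Assumption 3.3 hold.*

*(i) There are constants $C_1,C_2$ such that, for large $n$,*
$$
\sup_{\Theta(s,\bar k)}P\{|\hat\beta_*-\beta_*|>C_1\rho_n(\beta_*)\}\le\alpha .
$$
*The test that rejects when $|\hat\beta_*-\beta_0|>C_1\rho_n(\beta_0)$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $|\beta_*-\beta_0|\ge C_2\rho_n(\beta_0)$.*

*(ii) Fix $\eta,\epsilon>0$ and $0<B<\sqrt{\bar k}$. Suppose $p\ge n^{1+\eta}$ and $s\le p^{1/2-\eta}$. There is $c_0>0$ such that, for large $n$ and all $|\beta_0|\le B$, every test of (2.2) with level $\alpha$ on $\Theta(s,\bar k)$ has power at most $\alpha+\epsilon$ at some parameter in $\Theta(s,\bar k)$ with $|\beta_*-\beta_0|\ge c_0\rho_n(\beta_0)$.*

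*(iii) If only $p/n\to\infty$, the conclusion of (ii) holds at $\beta_0=\sqrt{n/p}\vee n^{-1/6}$, with $\min(pn^{-3/2},n^{-1/6})$ in place of $\rho_n(\beta_0)$.*

The function $\rho_n$ is largest at $t_n$, and any estimator can be turned into a test. This gives the global rate.

**Corollary 2.** *Under the conditions of Theorem 3(ii), the minimax rate in probability for estimating $\beta_*$ is*
$$
\frac{s\log p}{n}+\min\Big\{\frac{p^{1/4}}{\sqrt n},\ n^{-1/6}\Big\}.
$$

Under Assumption 3.1 and the conditions of (ii), the test (2.7) is rate optimal if $p\ge n^{4/3}$, if $|\beta_0|\ge p^{-1/8}$, or if $\beta_0=O(n^{-1/2})$. This covers every fixed null value in $[-B,B]$. Part (ii) also shows that root-$n$ power requires $s=O(\sqrt n/\log p)$. By part (iii), root-$n$ inference uniformly in $\beta_*$ is impossible as soon as $p/n\to\infty$.

## 4 Examples

The table evaluates (1.1) for $s=O(\sqrt n/\log p)$. This class includes the uncorrelated design and the Toeplitz design $\Sigma_{ij}=0.4^{|i-j|}$, for $M\ge3$. The entries are minimax orders over the class, not simulation results.

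| $\beta_0$ | $0$ | $n^{-1/4}$ | $t_n$ (worst case) | $n^{-1/10}$ | fixed, nonzero |
|---|---|---|---|---|---|
| $p=n^{6/5}$ | $n^{-1/2}$ | $n^{-3/10}$ | $n^{-1/5}$ | $n^{-3/10}$ | $n^{-1/2}$ |
| $p\ge n^{4/3}$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-3/10}$ | $n^{-1/2}$ |

In the linear model every entry would be $n^{-1/2}$. The difficult logistic coefficients are large enough for the factor $c(k)$ to matter, but too small to reveal it.

## 5 Conclusion

One logistic coefficient can be tested at any value without estimating the dense nuisance vector, and (1.1) gives the best possible separation. Our arguments rely on a centered Gaussian design without an intercept. The test in Theorem 3(i), unlike (2.7), uses the bound $s$ and a conservative constant. When $p=n^{1+o(1)}$ or $s\ge p^{1/2-o(1)}$, the upper bound still holds under Assumption 3.3, but we do not claim that it is sharp.

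# Supplement

Stochastic orders are taken along an arbitrary sequence of admissible parameters and null values, which makes the conclusions uniform. When a proof has several cases, we pass to a subsequence on which one case holds. We write $c$ for $c(k)$ when no confusion arises.

## S1 Proof of Theorem 1

**Lemma 1.** *The function $c$ maps $[0,\infty)$ onto $(0,1/2]$, and $c'<0$. The extended function $R$ has a bounded, uniformly continuous derivative, which is positive on $(0,\infty)$. Moreover $\mu=c(k)\Sigma\beta$, and (2.3) holds.*

*Proof.* The logistic law is a normal scale mixture: $f(x)=E\Phi(x/\sqrt S)$, where $\sqrt S/2$ has the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). The variable $S$ is nondegenerate and has all positive and negative moments.

Put $A_j=E(S+k)^{-j/2}$. Then $c=\nu A_1$ and $c'=-\nu A_3/2$, so
$$
R(c(k))=\frac{A_3}{\nu^2A_1^3},\qquad R'(c(k))=\frac{3(A_1A_5-A_3^2)}{\nu^3A_1^4A_3}.
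$$
For an independent copy $S'$ of $S$,
$$
0<A_1A_5-A_3^2=\frac12E\frac{(S-S')^2}{(S+k)^{5/2}(S'+k)^{5/2}}\le k^{-5}\operatorname{Var}S .
$$
As $k\to\infty$ we have $A_j\sim k^{-j/2}$. Hence $R(0+)=\nu^{-2}$ and $R'(0+)=0$, which proves the claims about $c$ and $R$.

Let $b=\operatorname{Cov}(\xi_v,\beta^TX)$. Gaussian integration by parts gives $\mu=c\Sigma\beta$, $m_1(v)=bc$ and $m_3(v)=2b^3Ef'''(\sqrt kN)$. The heat equation gives $Ef'''(\sqrt kN)=c'(k)$. Since $\operatorname{Cov}(u,\beta^TX)=\beta_*\sigma^2$, (2.3) follows. ∎

Note that $M^{-1}\le\sigma^2\le M$, and that $d$ and $m_j(v)$ are bounded even when $\bar k=\infty$. Let $\phi_j(v)$, $j=1,3$, be defined as in (2.6) with $\xi_v,m_1(v),m_3(v)$.

**Lemma 2.** *Suppose $s\log p=o(n)$.*

*(i) $\|\hat\pi-\pi\|_1=O_P(s\lambda)$, $\|\hat\pi-\pi\|_2=O_P(\sqrt s\lambda)$ and $P(\|\hat\mu-\mu\|_\infty\le\lambda)\to1$.*

*(ii) $\hat d-d=\mathbb P_m\phi_0+O_P(s\lambda^2)=O_P(r_n)$.*

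*(iii) If $v\neq0$ depends only on $\mathcal D_1$, then $\hat m_j(v)-m_j(v)=\mathbb P_m\phi_j(v)+O_P(n^{-1})=O_P(n^{-1/2})$ for $j=1,3$.*

*Proof.* (i) We use the standard Lasso bounds (Wainwright, 2019, Theorems 7.13 and 7.16). They give $\ell_2$ error at most $C\sqrt s\lambda$ and $\ell_1$ error at most $Cs\lambda$, under a restricted eigenvalue condition and $\lambda\ge2\|m^{-1}\sum_{\mathcal D_1}W_iu_i\|_\infty$. For a Gaussian design with spectrum in $[M^{-1},M]$ and $s\log p=o(n)$, the first condition holds with probability tending to one. The second condition and the claim about $\hat\mu$ follow from Bernstein's inequality and a union bound.

(ii) Let $g_i^\circ=W_i^T\{E(WW^T)\}^{-1}\mu_W$, where $\mu_W=E(YW)$. This variable is Gaussian and satisfies $E(Wg^\circ)=\mu_W$. Also
$$
Eg^{\circ2}=E(Yg^\circ)\le\nu(Eg^{\circ2})^{1/2},
$$
so $Eg^{\circ2}\le\nu^2<3/4$. Thus $g^\circ$ is feasible in (2.5) with probability tending to one.

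Bernstein's inequality gives $J_{\mathbf W}(g^\circ)=O_P(1)$, and hence $J_{\mathbf W}(\hat g)=O_P(1)$. It also gives $\|\mathbb P_m(WY)-\hat\mu_W\|_\infty=O_P(\lambda)$. Therefore $\|\mathbb P_m\{W(Y-\hat g)\}\|_\infty=O_P(\lambda)$. By (i) and Hölder's inequality,
$$
\mathbb P_m\{\hat u(Y-\hat g)\}=\mathbb P_m\{u(Y-\hat g)\}+O_P(s\lambda^2).
$$
Conditioning on $\mathcal D_1$ gives $\hat\sigma^2=\mathbb P_mu^2+O_P(s\lambda^2)$. Consequently
$$
\hat\sigma^2(\hat d-d)=\sigma^2\mathbb P_m\phi_0+O_P(s\lambda^2).
$$
The vector $\hat g$ is independent of the $\xi_i$ in $\mathcal D_2$, and $E(\xi Y)=\sigma d$. So $\mathbb P_m\phi_0=O_P(n^{-1/2})$. Since $\hat\sigma^2-\sigma^2=O_P(r_n)$, the claim follows.

(iii) Given $\mathcal D_1$, the variable $\xi_v$ is standard normal. The averages of $\xi_v^2$, $Y\xi_v$ and $Y\xi_v^3$ are thus within $O_P(n^{-1/2})$ of $1$, $m_1(v)$ and $m_3(v)+3m_1(v)$. Both $\hat m_j(v)$ are smooth functions of these averages, and Taylor's formula gives the expansion. ∎

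The weights $\hat g_i$ depend on the whole of $\mathbf W$. The next lemma shows that studentization is nevertheless valid. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal D_1$ and $\mathbf W$.

**Lemma 3.** *Let $U_i=P_0(\xi_i)+Y_iP_1(\xi_i)$ have mean zero, where $P_0,P_1$ are polynomials of degree at most three with bounded deterministic coefficients. Let $\Psi_i=U_i+a\hat g_i\xi_i$, with $a$ bounded and deterministic. If $V_2=\mathbb P_m\operatorname{Var}(\Psi\mid\mathcal F)$ is bounded below by a positive constant, then*
$$
\sqrt m\,\mathbb P_m\Psi/(\mathbb P_m\Psi^2)^{1/2}\Rightarrow N(0,1),
$$
*and both $\mathbb P_m\Psi^2$ and its reciprocal are $O_P(1)$.*

*Proof.* **Step 1: concentration of $V_2$.** Fix $\mathcal D_1$. For every feasible $g$,
$$
|J_{\mathbf W}(g)-J_{\mathbf W'}(g)|\le\|\mathbf W-\mathbf W'\|_F/(\lambda\sqrt m).
$$
Strong convexity gives $J_{\mathbf W}(g)\ge J_{\mathbf W}(\hat g)+\|g-\hat g\|_2^2/m$. Applying this at both $\mathbf W$ and $\mathbf W'$ and adding yields
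$$
m^{-1}\|\hat g(\mathbf W)-\hat g(\mathbf W')\|_2^2\le C\|\mathbf W-\mathbf W'\|_F/\sqrt{\log p}. \tag{S.1}
$$

Write $\beta^TX_i=\beta_*\sigma\xi_i+\sqrt\tau\zeta_i$, where $\zeta_i$ is a standard normal linear form in $W_i$. With $q(x)=E(\xi U\mid\zeta=x)$,
$$
V_2=\mathbb P_m\operatorname{Var}(U\mid W)+\mathbb P_m\{2a\hat g\,q(\zeta)+a^2\hat g^2\}.
$$
The first term is an average of bounded independent variables, so it concentrates.

Because $f$ is monotone and bounded, $q$ has supremum norm and total variation at most $C$, whatever the value of $\tau$. Its moving average $q_\epsilon$ over windows of length $\epsilon$ is therefore $C/\epsilon$-Lipschitz, and $E(q-q_\epsilon)^2(\zeta)\le C\epsilon$. Let $H(\mathbf W)$ be the second term with $q_\epsilon$ in place of $q$. By Cauchy–Schwarz, this replacement costs at most $C\sqrt\epsilon$ in $L^1$.

If $\|\mathbf W-\mathbf W'\|_F\le r$, then (S.1) gives
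$$
|H(\mathbf W)-H(\mathbf W')|\le C\sqrt r(\log p)^{-1/4}+Cr/(\epsilon\sqrt m)\to0 .
$$
By Gaussian isoperimetry, $\mathbf W$ lies within distance $r$ of any set of probability at least $1/2$, except with probability $e^{-r^2/(2M)}$. Apply this to the sets on which $H$ is at most, and at least, its median. Let $n\to\infty$, then $r\to\infty$, then $\epsilon\to0$. Since $V_2$ is bounded,
$$
V_2=\bar V_2+o_P(1),\qquad\text{where }\bar V_2=E(V_2\mid\mathcal D_1).
$$

**Step 2: the limit law.** Write $\sqrt m\,\mathbb P_m\Psi=S_1+S_2$, where $S_1=\sqrt m\,\mathbb P_mE(U\mid W)$. The term $S_1$ is a normalized sum of bounded, centered, independent variables, and is independent of $\mathcal D_1$. Call its variance $V_1$.

Given $\mathcal F$, the term $S_2$ is a sum of independent centered variables with total variance $V_2$. Their third absolute moments sum to $O(\log^3n/\sqrt n)$. Hence $E(e^{itS_2}\mid\mathcal F)=e^{-t^2V_2/2}+o(1)$. By Step 1,
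$$
E(e^{it(S_1+S_2)}\mid\mathcal D_1)=e^{-t^2(V_1+\bar V_2)/2}+o_P(1),
$$
uniformly for bounded $t$. So $(S_1+S_2)/(V_1+\bar V_2)^{1/2}\Rightarrow N(0,1)$. Finally, Chebyshev's inequality, first given $\mathcal F$ and then over $\mathbf W$, gives $\mathbb P_m\Psi^2=V_1+V_2+o_P(1)$. ∎

**Proof of Theorem 1.** Assumption 3.1 gives $s\lambda^2=o(n^{-1/2})$. Given $\mathcal D_1$, the difference $\xi_{v_1}-\xi$ is Gaussian with standard deviation $O_P(\sqrt s\lambda)=o_P(n^{-1/4})$. By Lemma 2, $\hat m_j-m_j$ and the empirical $L^4$ norm of $\hat\xi-\xi$ are $o_P(n^{-1/4})$. Also $\|\hat g\|_\infty\le\log n$ and $\mathbb P_m(\hat g^2\xi^2)=O_P(1)$. It follows that
$$
\mathbb P_m(\hat\phi_j-\phi_j)^2=o_P(1),\qquad j=0,1,3. \tag{S.2}
$$
These facts hold under both hypotheses.

Now assume $H_0$. Then $D_n\le\sqrt m|\hat d-d|$, with equality if $\beta_0=0$.

*Case $|\beta_0|<n^{-1/6}$.* Both $|d|$ and $|E(\xi Y\mid W)|$ are at most $C|\beta_0|$, the latter by Gaussian integration by parts. Since $(Y-\hat g)^2\ge(1-|\hat g|)^2$ and $\mathbb P_m\hat g^2\le3/4$,
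$$
\sigma^2\,\mathbb P_m\operatorname{Var}(\phi_0\mid\mathcal F)\ge(1-\sqrt3/2)^2-o(1).
$$
Lemmas 2 and 3 and (S.2) give $\sqrt m(\hat d-d)/\hat Q_0^{1/2}\Rightarrow N(0,1)$. This proves both claims in this case.

*Case $|\beta_0|\ge n^{-1/6}$.* Here $P(D_n>\log n)\to0$. Furthermore,
$$
\hat d/\beta_0=c+o_P(1),\qquad\hat m_1^3/\beta_0=m_1^3/\beta_0+o_P(1),
$$
and $m_1^3/\beta_0=\sigma c\,m_1^2$ is bounded. Subtracting the identity (2.3) at $v_1$ gives
$$
T_n/\sqrt m=\{\hat m_3-m_3(v_1)\}+R(c)\{\hat m_1^3-m_1(v_1)^3\}+\{R(\hat d/\beta_0)-R(c)\}\hat m_1^3 .
$$
Given $\mathcal D_1$, the difference $\phi_j(v_1)-\phi_j$ has mean zero and variance $o_P(1)$. Lemma 2 and the uniform continuity of $R'$ now give
$$
T_n=\sqrt m\,\mathbb P_m\psi+o_P(1).
$$
By (S.2), also $\mathbb P_m(\hat\psi-\psi)^2=o_P(1)$.

The variable $\psi$ has the form required in Lemma 3, and its cubic term is $Y\xi^3$. At least a quarter of the indices satisfy $|\hat g_i|\le1$. For these indices,
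$$
\operatorname{Var}(\psi_i\mid\mathcal F)\ge E\{|N|^3-C(1+N^2)\}_+^2>0 .
$$
Lemma 3 gives $T_n/\hat Q^{1/2}\Rightarrow N(0,1)$. ∎

## S2 Proof of Theorem 2

Let $c_1>0$ be a lower bound for $c(k)$, with $c_1=\underline c$ if $\bar k<\infty$. Recall that $\hat d-d=O_P(n^{-1/2})$.

Suppose $|\beta_0|<n^{-1/6}$. The separation condition gives $|\beta_*|/(n^{-1/2}+|\beta_0|)\to\infty$. Hence
$$
D_n\ge\sqrt m(c_1|\beta_*|-|\beta_0|/2)-O_P(1)\to\infty,
$$
while $\hat Q_0=O_P(1)$. The test rejects with probability tending to one.

Suppose instead $|\beta_0|\ge n^{-1/6}$, and put $x=d/\beta_0=c\beta_*/\beta_0$. If $x\notin[c_1/2,1]$, its distance from $[\underline c,1/2]$ is at least $c_1/2$. When $\bar k=\infty$ this uses $|x|\ge c_1/2$, which follows from Assumption 3.2. Thus $D_n\ge n^{1/3}/C-O_P(1)$, which exceeds $\log n$ with probability tending to one.

It remains to treat $x\in[c_1/2,1]$. Since $m_1=\sigma x\beta_0$, the value $\beta_0$ is bounded, and $|\hat m_1|\asymp|\beta_0|$ with probability tending to one. Hence $\hat Q=O_P(1)$. By (2.3), Lemma 2 and the Lipschitz property of $R$,
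$$
T_n=\sqrt m\,\{R(x)-R(c)\}\hat m_1^3+O_P(1).
$$
The derivative $R'$ is bounded away from zero on $[c_1/2,1]$. Therefore
$$
|T_n|\ge\sqrt n\,\beta_0^2|\beta_*-\beta_0|/C-O_P(1)\to\infty .\qquad∎
$$

## S3 Proof of Theorem 3

### S3.1 The upper bound

**Step 1: the attenuation factor.** We show that
$$
|\hat c-c|=O_P(1)\,n^{-1/2}(\hat t\vee t_n)^{-3}. \tag{S.3}
$$
On $\{\hat t\ge t_n\}$, the definition of $\hat c$ gives
$$
|R(\hat c)-R(c)|\,\hat t^{\,3}\le2|\hat m_3(\hat v)+R(c)\hat m_1(\hat v)^3| .
$$
The right side is $O_P(n^{-1/2})$, by (2.3) and Lemma 2(iii) applied to the three directions. Since $R'$ is bounded away from zero on $[\underline c,1/2]$, (S.3) holds on this event.

On $\{\hat t<t_n\}$ the claim is trivial if $t_n=n^{-1/6}$, so let $t_n=p^{-1/8}$. Second moment bounds give $\|\hat\mu\|_2=O_P(\sqrt{p/n})$ and $\hat\mu^T\mu=\|\mu\|_2^2+O_P(n^{-1/2})$. On the event considered, $|m_1(v_3)|\le t_n+O_P(n^{-1/2})$. Hence
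$$
\|\mu\|_2^2\le\sqrt M\,\|\hat\mu\|_2\,|m_1(v_3)|+O_P(n^{-1/2})=O_P\big(t_n\sqrt{p/n}\big)=O_P(n^{-1/2}t_n^{-3}).
$$
As $\mu=c\Sigma\beta$, we have $|\hat c-c|=1/2-c(k)\le Ck\le C\|\mu\|_2^2$. This proves (S.3).

**Step 2: the chosen direction is informative.** On $\{\|\hat\mu-\mu\|_\infty\le\lambda\}$ we have $\|\mu-v_2\|_\infty\le3\lambda$ and $\|v_2\|_2^2\le2\mu^Tv_2$. The latter implies $\|v_2\|_2\le2\sqrt M|m_1(v_2)|$. Now write
$$
\sigma^2c\beta_*=\mu^Tv_*=\mu^Tv_1+v_2^T(v_*-v_1)+(\mu-v_2)^T(v_*-v_1).
$$
With probability tending to one, the first two terms are bounded by $C|m_1(v_1)|$ and $C|m_1(v_2)|$. The third is $O_P(s\lambda^2)$. By Lemma 2(iii), there is a constant $C_3\ge1$ such that
$$
|\beta_*|\le C_3\hat t+O_P(r_n). \tag{S.4}
$$

**Step 3: estimation and testing.** By Lemma 2(ii),
$$
\hat\beta_*=(c/\hat c)\beta_*+O_P(r_n). \tag{S.5}
$$
On $\{|\beta_*|\le2C_3\hat t\}$, (S.3) gives $|\beta_*||\hat c-c|=O_P(\rho_n(\beta_*))$. On the complement, (S.4) bounds $|\beta_*|$ by an $O_P(r_n)$ term. Thus $\hat\beta_*-\beta_*=O_P(\rho_n(\beta_*))$, which gives $C_1$ and the level.

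For the power, first suppose $\underline c|\beta_0|\le|\beta_*|\le|\beta_0|/\underline c$. Then $\rho_n(\beta_*)\le C\rho_n(\beta_0)$, and the estimation bound applies. Otherwise, $c/\hat c\in[2\underline c,1/(2\underline c)]$ implies $|(c/\hat c)\beta_*-\beta_0|\ge\underline c|\beta_*-\beta_0|/2$, and (S.5) applies. In both cases
$$
|\hat\beta_*-\beta_0|\ge\underline c\,|\beta_*-\beta_0|/2-O_P(\rho_n(\beta_0)).
$$
A large enough $C_2$ completes the proof of (i). ∎

### S3.2 Two lemmas on mixtures

From now on, $Z\in\mathbb R^n$ and $\mathbf W\in\mathbb R^{n\times q}$ hold the covariates of the full sample, where $q=p-1$. Put $G=\mathbf W\mathbf W^T/q$.

For $y\in\{-1,1\}^n$, define
$$
F_y(h)=\prod_jf(y_jh_j),\qquad F_{y,-i}(h)=\prod_{j\ne i}f(y_jh_j).
$$
Let $P_{a,\mathcal K}(y)=EF_y(h)$ with $h\sim N(a,\mathcal K)$. This is the law of the responses when the linear predictors are jointly Gaussian.

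We use the Gaussian interpolation formula. If $F$ is smooth with bounded derivatives and $(a,\mathcal K)$ follows a smooth path, then the derivative of $EF(h)$ is
$$
E\{\dot a^T\nabla F+\tfrac12\operatorname{tr}(\dot{\mathcal K}\nabla^2F)\}. \tag{S.6}
$$

**Lemma 4.** *(i) For symmetric $\Gamma$, $\sum_y|E\operatorname{tr}(\Gamma\nabla^2F_y)|\le\sqrt2\|\Gamma\|_F$. Consequently $\|P_{a,\mathcal K}-P_{a,\mathcal K'}\|_1\le\|\mathcal K-\mathcal K'\|_F$.*

*(ii) Let $\varphi$ be odd and smooth with bounded derivatives. Suppose $E\varphi'(\sqrt\tau N)=0$, $\|\varphi'''\|_\infty\le C_0$ and $\max_i\mathcal K_{ii}\le C_0$. Put $\varepsilon_i^2=a_i^2+\sum_{j\ne i}\mathcal K_{ij}^2$. Then, with $C$ depending only on $C_0$,*
$$
\Big(\sum_y\Big|\sum_iy_iE\{\varphi(h_i)F_{y,-i}\}\Big|\Big)^2\le C\sum_ie^{|a_i|}\big\{(\mathcal K_{ii}-\tau)^2\varepsilon_i^2+\varepsilon_i^6\big\}.
$$

*Proof.* Let $Y$ have probability function $F_y(h)$ given $h$. For any function $S$,
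$$
\sum_y|E\{S(h,y)F_y(h)\}|\le\{ES(h,Y)^2\}^{1/2}. \tag{S.7}
$$
Put $\ell_j=\partial_j\log f(Y_jh_j)$. Given $h$, the $\ell_j$ are independent, and both $\ell_j$ and $\ell_j^2+\ell_j'$ are centered. Each of $\ell_j,\ell_j',\ell_j''$ and $\ell_j^2+\ell_j'$ is bounded by one in absolute value.

(i) Apply (S.7) to
$$
S=2\sum_{i<j}\Gamma_{ij}\ell_i\ell_j+\sum_i\Gamma_{ii}(\ell_i^2+\ell_i').
$$
The terms are orthogonal given $h$, so $ES^2\le2\|\Gamma\|_F^2$. For the second claim, integrate (S.6) along the segment from $\mathcal K$ to $\mathcal K'$.

(ii) Fix $i$ and $y$. For $t\in[0,1]$, let
$$
h_i^t=th_i+\{(1-t^2)\mathcal K_{ii}\}^{1/2}N,\qquad\Lambda(t)=E\{\varphi(h_i^t)F_{y,-i}\}.
$$
The variable $h_i^t$ has mean $ta_i$, constant variance, and covariance $t\mathcal K_{ij}$ with $h_j$. With $\mathcal T_i=a_i+\sum_{j\ne i}\mathcal K_{ij}\partial_j$, formula (S.6) gives
$$
\Lambda^{(r)}(t)=E\{\varphi^{(r)}(h_i^t)\,\mathcal T_i^rF_{y,-i}\}.
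$$
At $t=0$ the two factors are independent. Since $\varphi$ is odd, $\Lambda(0)=\Lambda''(0)=0$. Taylor's formula therefore gives
$$
\Lambda(1)=E\{\delta_i\mathcal T_iF_{y,-i}+\chi_i(h_i)\mathcal T_i^3F_{y,-i}\},
$$
where
$$
\delta_i=E\varphi'(\sqrt{\mathcal K_{ii}}N),\qquad\chi_i(h_i)=\tfrac12\int_0^1(1-t)^2E\{\varphi'''(h_i^t)\mid h_i\}\,dt .
$$
We have $|\chi_i|\le C_0/6$, and the heat equation gives $|\delta_i|\le C_0|\mathcal K_{ii}-\tau|/2$.

Put $\omega_j=Y_j/f(Y_jh_j)$. We apply (S.7) to $S=\sum_iS_i$, where
$$
S_i=\omega_i\{\delta_i\mathcal T_iF_{Y,-i}+\chi_i(h_i)\mathcal T_i^3F_{Y,-i}\}/F_{Y,-i}.
$$
Given $h$, the $\omega_j$ are independent and centered, with $E(\omega_j^2\mid h)\le4e^{|h_j|}$. For $r\ge1$,
$$
\partial_j^rf(Y_jh_j)/f(Y_jh_j)=\omega_jf^{(r)}(h_j).
$$
So, given $h$, each $S_i$ is a multilinear polynomial in $\omega$ whose monomials contain $\omega_i$ and have degree at most four. Distinct monomials are orthogonal, and each occurs in at most four of the $S_i$. Hence $ES^2\le4\sum_iES_i^2$.

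Finally, $\mathcal T_iF_{Y,-i}/F_{Y,-i}=H_i$, where $H_i=a_i+\sum_{j\ne i}\mathcal K_{ij}\ell_j$, and
$$
\mathcal T_i^3F_{Y,-i}/F_{Y,-i}=H_i^3+3H_i\sum_{j\ne i}\mathcal K_{ij}^2\ell_j'+\sum_{j\ne i}\mathcal K_{ij}^3\ell_j'' .
$$
Both ratios are independent of $\omega_i$ given $h$. By Hoeffding's inequality, their conditional second moments are at most $C\varepsilon_i^2$ and $C\varepsilon_i^6$. Since $Ee^{|h_i|}\le Ce^{|a_i|}$, the result follows. ∎

For a prior $\Pi$, let $P_\Pi$ be the marginal law of the data.

**Lemma 5.** *Let $p/n\to\infty$, and fix an integer $K\ge1$. There are $\epsilon_0\in(0,1)$ and $C$, depending only on $K,M,B,\bar k$, with the following property. Suppose $|\beta_0|\le B$, $0<\tau_0\le\epsilon_0$ and $0<\delta\le\epsilon_0\tau_0$. For large $n$ there are priors $\Pi_0,\Pi_1$ on $\Theta(s,\bar k)$ such that $\beta_*=\beta_0$ under $\Pi_0$, $|\beta_*-\beta_0|\ge|\beta_0|\delta/C$ under $\Pi_1$, and*
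$$
\|P_{\Pi_0}-P_{\Pi_1}\|_1\le o(1)+C\delta\big\{1+n(n/p)^K+n(\beta_0^2+\tau_0^2n/p)^3\big\}^{1/2}.
$$
*The $o(1)$ term is uniform in $\beta_0,\tau_0,\delta$.*

*Proof.* In Steps 1 and 4, expectations over $\mathbf W$ refer to a standard Gaussian matrix. Its singular values lie within $\sqrt n+x$ of $\sqrt q$, except with probability $2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). Hence
$$
E\|G-I\|^{2j}\le C_j(n/p)^j,\qquad j\ge1. \tag{S.8}
$$

**Step 1: a path of weights.** For $1\le j\le K$, let $b_j=j(M-1)/(2K^2)$ and $\kappa_j(x)=x/(1+b_jx)$. Define
$$
A(x)=1-\frac{(1-x)^K}{\prod_j(1+b_jx)} .
$$
Since $A(0)=0$, partial fractions give constants $\gamma_j$ with $A=\sum_j\gamma_j\kappa_j$. Also $|A(x)-1|\le|x-1|^K$ for $x\ge0$.

Let $w=1/E\sum_j\kappa_j(G)_{11}$. Then $1/K\le w\le C$, by $\kappa_j(x)\le x$ and (S.8). For $\tau\in[\tau_0,\tau_0+\delta]$, put
$$
\varrho=c(\tau_0)/c(\tau),\qquad w_j=\varrho^2\tau_0w+(\tau-\varrho^2\tau_0)\gamma_j .
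$$
Lemma 1 gives $\varrho-1\asymp\tau-\tau_0$, and so $|\tau-\varrho^2\tau_0|\le C\delta$. If $\epsilon_0$ is small, then $0\le w_j\le C\tau_0$.

**Step 2: the priors.** For $V_1,\dots,V_K\in\mathbb R^q$, let $\Omega=I+\sum_jb_jV_jV_j^T$. Draw $(V_1,\dots,V_K)$ from the density proportional to
$$
\det(\Omega)^{-n/2}\exp\Big(-\frac q2\sum_j\|V_j\|_2^2\Big).
$$
The prior with index $\tau$ sets
$$
\Sigma=\operatorname{diag}(1,\Omega^{-1}),\qquad\beta_*=\varrho\beta_0,\qquad\theta_*=\sum_j\sqrt{w_j}\,V_j .
$$
In particular, $\pi=0$.

On $\mathcal E=\{\max_j\|V_j\|_2^2\le2\}$ we have $I\preceq\Omega\preceq MI$. For small $\epsilon_0$, we also have $k\le\varrho^2B^2+C\tau_0\le\bar k$ there. Since $\det\Omega\ge1$ everywhere and $\det\Omega\le M^K$ on $\mathcal E$, a chi-square tail bound gives
$$
P(\mathcal E^c)\le2KM^{Kn/2}e^{-q/8}\to0 .
$$
Let $\Pi_0,\Pi_1$ be the priors with indices $\tau_0$ and $\tau_0+\delta$, conditioned on $\mathcal E$. They have the required support. At a cost of $o(1)$, we may compare the unconditioned priors.

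**Step 3: the law of the data.** The determinant in the prior cancels the one in the likelihood of $\mathbf W$. Given $\mathbf W$, the $V_j$ are therefore independent with laws $N(0,(qI+b_j\mathbf W^T\mathbf W)^{-1})$. Given $(Z,\mathbf W)$, the responses thus have law $P_{a,\mathcal K}$ with
$$
a=\varrho\beta_0Z,\qquad\mathcal K=\sum_jw_j\kappa_j(G).
$$

The marginal law of $\mathbf W$ does not depend on $\tau$. Its density relative to the standard Gaussian law is proportional to $e^\Xi$, where $\Xi=-\frac12\sum_j\log\det(I+b_jG)$. We have
$$
\|(I+b_jG)^{-1}\mathbf W\|\le\sqrt{q/(4b_j)}. \tag{S.9}
$$
Hence $\nabla\Xi=-q^{-1}\sum_jb_j(I+b_jG)^{-1}\mathbf W$ has Frobenius norm at most $C\sqrt{n/p}$. Gaussian concentration and Jensen's inequality give $Ee^{2\Xi}/(Ee^\Xi)^2\le e^{Cn/p}\to1$. At a further cost of $o(1)$, we may take $\mathbf W$ to be standard Gaussian.

**Step 4: the derivative along the path.** Let $L=-c'(\tau)/c(\tau)$, so that $\dot\varrho=L\varrho$. Then
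$$
\dot a=La,\qquad\dot{\mathcal K}=2L\mathcal K+(1-2L\tau)A(G).
$$
Gaussian integration by parts gives $E(h^T\nabla F_y)=E\{a^T\nabla F_y+\operatorname{tr}(\mathcal K\nabla^2F_y)\}$. Substituting in (S.6),
$$
\frac{d}{d\tau}P_{a,\mathcal K}(y)=\sum_iy_iE\{\varphi(h_i)F_{y,-i}\}+(\tfrac12-L\tau)\,E\operatorname{tr}\big[\{A(G)-I\}\nabla^2F_y\big], \tag{S.10}
$$
where the expectations are over $h$ and
$$
\varphi(x)=Lxf'(x)+(\tfrac12-L\tau)f''(x).
$$
This function is odd, and one more integration by parts gives
$$
E\varphi'(\sqrt\tau N)=L\,Ef'(\sqrt\tau N)+\tfrac12Ef'''(\sqrt\tau N)=\tfrac12\{Lc(\tau)+c'(\tau)\}=0 .
$$
Also $\mathcal K_{ii}\le C$. So Lemma 4 applies to both terms of (S.10).

It remains to average its bounds over the independent pair $(Z,\mathbf W)$. First, (S.8) gives $E\|A(G)-I\|_F^2\le Cn(n/p)^K$.

Second, each $\kappa_j$ is bounded and 1-Lipschitz on $[0,\infty)$. Comparing $\mathcal K$ with $\sum_jw_j\kappa_j(1)I$ gives
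$$
\varepsilon_i^2\le C\beta_0^2z_i^2+C\tau_0^2\min(\|G-I\|^2,1).
$$

Third, the choice of $w$ gives $E\mathcal K_{ii}-\tau=(\tau-\varrho^2\tau_0)\{EA(G)_{ii}-1\}$. By (S.9), $\mathcal K_{ii}$ is a $Cq^{-1/2}$-Lipschitz function of $\mathbf W$. The Gaussian Poincaré inequality then yields
$$
E(\mathcal K_{ii}-\tau)^2\le C/p+C(n/p)^K .
$$

Combining these three estimates with Lemma 4 and (S.8), we obtain
$$
E\sum_y\Big|\frac d{d\tau}P_{a,\mathcal K}(y)\Big|\le C\big\{1+n(n/p)^K+n(\beta_0^2+\tau_0^2n/p)^3\big\}^{1/2}.
$$
Integrating over $\tau$ completes the proof. ∎

### S3.3 The lower bounds

**Proof of Theorem 3(ii).** For each term of (1.1), we find a null mixture and an alternative mixture whose values of $\beta_*$ differ by a constant multiple of that term, and whose $L^1$ distance is at most $\epsilon$. The average power of a level-$\alpha$ test is then at most $\alpha+\epsilon$. Taking the largest term proves the claim.

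*The third term.* Apply Lemma 5 with $K\ge1/\eta$ and
$$
\tau_0=\frac{\epsilon_0}{\sqrt n\,t_n^3},\qquad\delta=\frac{\epsilon_1}{\sqrt n\,(|\beta_0|\vee t_n)^3},\qquad0<\epsilon_1\le\epsilon_0^2 .
$$
These values are admissible because $nt_n^6\ge1$. We have $n(n/p)^K\le1$ and $\tau_0^2n/p\le1/(pt_n^6)\le t_n^2$. The $L^1$ distance is therefore at most $o(1)+C\epsilon_1$, which is below $\epsilon$ for small $\epsilon_1$. The separation $|\beta_0|\delta/C$ has the required order.

*The first term.* Take $\Sigma=I$, $\theta_*=0$ and $\beta_*\in\{\beta_0,\beta_0+\epsilon/\sqrt n\}$. The Kullback–Leibler divergence is at most $\epsilon^2/8$, and Pinsker's inequality applies.

*The second term.* We adapt the sparse priors of Cai and Guo (2017) and Bradic et al. (2022). Let $r^2=\epsilon_2s\log p/n\to0$. Let $Q$ be the law under which the covariates are standard Gaussian and the responses have conditional law $P_{\beta_0Z,r^2I}$. We show that both mixtures are within $o(1)$ of $Q$.

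For the null, take $\Sigma=I$ and $\theta_*\sim N(0,r^2I/q)$. Conditioning on $\|\theta_*\|_2^2\le2r^2$ places the prior in $\Theta(s,\bar k)$ and costs $o(1)$. Without the conditioning, the responses have conditional law $P_{\beta_0Z,r^2G}$. By Lemma 4(i), the distance from $Q$ is at most
$$
r^2E\|G-I\|_F\le Cs\log p/\sqrt p\to0 .
$$

For the alternative, let $v\in\mathbb R^q$ equal $s^{-1/2}$ on a uniformly random set $S$ of size $s$, and zero elsewhere. Let $W\sim N(0,I)$, $\pi=rv$ and $\sigma^2=1-r^2$. Put $x=v^TW$ and $\zeta=(x-rz)/\sqrt{1-r^2}$, and take the linear predictor $\beta_0z+r\zeta$. Then
$$
\beta_*=\beta_0-r^2/\sqrt{1-r^2},\qquad k=\beta_0^2+r^2,
$$
and the spectrum of $\Sigma$ lies in $[1-r,1+r]$. For large $n$ this parameter belongs to $\Theta(s,\bar k)$.

The likelihood ratio of one observation with respect to $Q$ is
$$
\mathcal L_v=\frac{e^{(x^2-\zeta^2)/2}}{\sqrt{1-r^2}}\cdot\frac{f(Y(\beta_0z+r\zeta))}{E_Nf(Y(\beta_0z+rN))}.
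$$
Since $\log f$ is 1-Lipschitz, $|\log\mathcal L_v|\le Cr(1+x^2+z^2)$. Hence $E_Q(\mathcal L_v-1)^2\le Cr^2$.

Under $Q$, the vector $W$ is independent of $(z,Y)$, and $E_Q(\mathcal L_v\mid z,Y)=1$. So the Hermite expansion of $\mathcal L_v-1$ in $x$ has no constant term. For an independent copy $(v',S')$, it follows that
$$
E_Q(\mathcal L_v\mathcal L_{v'})\le1+Cr^2v^Tv'=1+Cr^2|S\cap S'|/s .
$$
The hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). The chi-square divergence of the mixture from $Q$ is therefore at most
$$
Ep^{C\epsilon_2|S\cap S'|}-1\le\exp(s^2p^{C\epsilon_2}/q)-1 .
$$
This tends to zero if $C\epsilon_2<2\eta$. ∎

**Proof of Theorem 3(iii).** Apply Lemma 5 with $K=3$, $\tau_0=\epsilon_0$ and $\delta=\epsilon_1/(\sqrt n\beta_0^3)$, where $\epsilon_1\le\epsilon_0^2$. The $L^1$ distance is at most $o(1)+C\epsilon_1$. The separation has order $n^{-1/2}\beta_0^{-2}=\min(pn^{-3/2},n^{-1/6})$. ∎

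**Proof of the claim after Theorem 2.** Take $\Sigma=I$, $\beta_*=\beta_0$ and $\theta_*\sim N(0,\tau I/q)$. For fixed $n$, let $\tau\to\infty$. The conditional law of the responses tends to that of the signs of a $N(0,G)$ vector. If $p/n^2\to\infty$, then $\|G-I\|_F\to0$ in probability, and Pinsker's inequality gives $E\|N(0,G)-N(0,I)\|_1\to0$. For sufficiently large $\tau=\tau_n$, the null mixture is therefore within $o(1)$ of the law with independent uniform signs. That law is the model at $\beta=0$. ∎
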